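# Sharp Bounds on the Savings from Risk-Region Reduced-Order Models for Affine and Polynomial State Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much can be saved when a Galerkin reduced-order model (ROM) for Conditional-Value-at-Risk estimation at level $\beta$ has to be accurate only in the risk region. We consider strongly monotone state equations with condition number at most $\kappa$ and $M$ parameters uniformly distributed on a convex body. Accuracy is measured by the residual error bound. For linear equations with an affine operator and a fixed right-hand side, the supremum of the ratio between the global error and the risk-region error of an $r$-dimensional ROM is the Chebyshev value $T_r(1+2\kappa\beta^{1/M}/(1-\beta^{1/M}))$. Our main result compares dimensions. Any tolerance reached in the risk region with dimension $r$ can be reached everywhere with dimension $\binom{M+k}{M}$, where $k=O(D\log(eM/(1-\beta)))$. Here $D=r$ for the linear equations and $D=p^r$ for polynomial equations of total degree $p\ge2$. The implied constant depends only on $p$ and $\kappa$. For $r\ge3$ and $\beta\ge3/4$ we prove a lower bound of the same form. For fixed $M$, $r\ge16$, and $\beta\ge0.95$, a diffusion-reaction equation attains the extremal order of the linear class.

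**Key words.** reduced-order models, conditional-value-at-risk, risk region, Remez inequality, Kolmogorov width

**AMS subject classifications.** 35R60, 41A17, 41A46, 65Y20

## 1. Introduction

Risk-averse design judges a quantity of interest (QoI) by its upper tail, often through the Conditional-Value-at-Risk $\mathrm{CVaR}_\beta$. Each sample of the QoI costs one solve of a full-order model (FOM), so it is attractive to sample a reduced-order model (ROM) instead. Zou, Kouri, and Aquino [20] bound the resulting error by the largest ROM error in the parameter domain. Heinkenschloss, Kramer, Takhtaganov, and Willcox [12] show that only the error in an $\epsilon$-risk region matters, and they suggest that training ROMs there might make more parameters affordable. In their experiment, however, the error in this region equals the global maximum for all four ROMs [12, Table 5.2]. How far apart can the two errors be? And how much smaller can a ROM be if it serves only the risk region?

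This paper answers both questions for Galerkin ROMs with residual error bounds, strongly monotone state equations of bounded condition number, and $M$ uniformly distributed parameters in a convex body. For linear equations with an affine operator and a fixed right-hand side, we compute the supremum of the error ratio exactly.

For the second question we also allow polynomial equations. Let $N^*$ be the largest dimension that a global ROM can need in order to match the accuracy of an $r$-dimensional ROM in its $\epsilon$-risk region. It is not evident that $N^*$ is finite, since neither the accuracy nor the FOM dimension is restricted. For $r\ge3$ and $\beta\ge3/4$ our bounds give the following orders of $N^*$.

| State equation | $M$ fixed | $r,\beta$ fixed, $M\to\infty$ |
|---|---|---|
| linear, affine operator | $\big(r\log\frac1{1-\beta}\big)^M$ | $\exp\big(\Theta(r\log^2M)\big)$ |
| total degree $p\ge2$ | $\big(p^r\log\frac1{1-\beta}\big)^M$ | $\exp\big(\Theta(p^r\log^2M)\big)$ |

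Thus, at a fixed risk level, the risk region saves at most a constant factor for a linear equation with one parameter. With $M$ parameters it can reduce the dimension to the order of its $M$th root. With a quadratic nonlinearity it can reduce the dimension to the order of its logarithm. No larger savings are possible in these classes.

Several lines of work are related. Heinkenschloss, Kramer, and Takhtaganov [11] refine ROMs in the $\epsilon$-risk region and report computational savings. Surrogates also guide tail sampling in [13, 14]. Global dimension bounds follow from parametric holomorphy [5], and bounds on parameter cells are given by Eftang, Patera, and Rønquist [6] and Bonito et al. [1]. These are upper bounds in terms of the tolerance, and they do not compare the best local space with the best global one. Closest to our error comparison, Cohen, Dahmen, DeVore, and Nichols [4] bound the maximum error by the error on a random training set. Their factor is independent of $M$ but grows as the error decreases. Ours depends on $M$ and the ROM dimension but not on the error. We know of no earlier tolerance-independent comparison of risk-region and global dimensions.

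Our upper bounds draw on Remez's inequality [18], the ray argument of Brudnyi and Ganzburg [3], Remez-type inequalities for algebraic and multivalent functions [2, 7, 19], and Taylor reduced bases [15]. These tools apply because the residual of a small ROM is an algebraic function of controlled degree, however large the FOM is.

Section 2 fixes the setting. Section 3 treats the error ratio, and section 4 treats dimensions. Section 5 analyzes a diffusion-reaction equation, and section 6 concludes.

## 2. Problem formulation and background

We describe the equations in section 2.1 and the risk regions in section 2.2. Section 2.3 reduces questions about these regions to one variable.

**2.1. The state equation and its ROMs.** Let $H$ be a real Hilbert space, for example $\mathbb R^N$, with closed unit ball $B$. The parameter $\xi$ is uniformly distributed on a compact convex set $\Xi\subset\mathbb R^M$ with nonempty interior. The state equation is $F(y,\xi)=0$, where $F:H\times\mathbb R^M\to H$. Fix an integer $p\ge1$ and a number $\kappa>1$.

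**Assumption 2.1.** If $p=1$, then $F(u,\xi)=A(\xi)u-f$ with $A$ affine in $\xi$. If $p\ge2$, then $F$ is a continuous polynomial of total degree at most $p$ in $(u,\xi)$. In both cases, for all $u\in B$, $\xi\in\Xi$, and $v\in H$,
$$
\langle F_u(u,\xi)v,v\rangle\ge\|v\|^2,\qquad \|F_u(u,\xi)\|\le\kappa,\qquad \|F(0,\xi)\|\le1 .
$$

Let $V\subset H$ be a closed subspace with orthogonal projection $P_V$. The Galerkin equation $P_VF(u,\xi)=0$ has exactly one solution $y_V(\xi)$ in $V\cap B$. Indeed, the strongly monotone variational inequality on $V\cap B$ has a unique solution. Its multiplier vanishes because $\langle F(u,\xi),u\rangle\ge0$ for $\|u\|=1$.

The FOM solution is $y=y_H$. The standard error bound is the residual norm
$$
\epsilon_V(\xi)=\|F(y_V(\xi),\xi)\| .
$$
It is continuous in $\xi$. Monotonicity and Céa's lemma give
$$
\operatorname{dist}(y,V)\le\|y-y_V\|\le\epsilon_V\le\kappa^2\operatorname{dist}(y,V). \tag{2.1}
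$$

**2.2. Risk regions.** Let $s:H\to\mathbb R$ be 1-Lipschitz, and set $X=s(y)$ and $X_V=s(y_V)$. Then $|X-X_V|\le\epsilon_V$. For $\beta\in(0,1)$, write $\mathrm{VaR}_\beta$ for the lower $\beta$-quantile. The risk region and the $\epsilon$-risk region of [12] are
$$
\mathbb G_\beta[X]=\{X\ge \mathrm{VaR}_\beta[X]\},\qquad
\mathbb G^\epsilon_\beta[X_V]=\{X_V+\epsilon_V\ge \mathrm{VaR}_\beta[X_V-\epsilon_V]\}.
$$
Both are closed and have probability at least $1-\beta$, and the second contains the first. Put
$$
\epsilon_V^G=\sup_{\mathbb G^\epsilon_\beta[X_V]}\epsilon_V,\qquad \epsilon_V^{\max}=\sup_\Xi\epsilon_V .
$$
By [12, Theorem 3.3], $|\mathrm{CVaR}_\beta[X]-\mathrm{CVaR}_\beta[X_V]|\le\epsilon_V^G$ whenever neither variable has an atom at its $\beta$-quantile.

**Definition 2.2.** *For $G\subset\Xi$, let $n(G,\tau)$ be the least dimension of a nonzero subspace $W$ with $\sup_G\epsilon_W\le\tau$. Define*
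$$
N^*=N^*_{p,\kappa}(r,M,\beta)=\sup n(\Xi,\epsilon_V^G),
$$
*where the supremum runs over all $H,\Xi,F,s$ as above and all $V$ of dimension $r\ge1$.*

Throughout,
$$
\alpha=1-\beta,\qquad \ell=\log\frac{eM}{\alpha},\qquad
D=\begin{cases}r,&p=1,\\ p^r,&p\ge2.\end{cases}
$$
Positive constants $c,C$ depend only on $p$ and $\kappa$ unless stated otherwise. They may change from line to line.

**2.3. Restriction to chords.** A chord is a segment $\xi_0+t(\xi_1-\xi_0)$, $t\in[0,1]$, with $\xi_0,\xi_1\in\Xi$. Along a chord we regard all quantities as functions of $t$. The following argument is from [3].

**Lemma 2.3.** *Let $G\subset\Xi$ be closed with $\Pr[G]\ge\alpha$. Every $\xi_0\in\Xi$ is the starting point of a chord that lies in $G$ for a compact set $E\subset[0,1]$ of values of $t$ with*
$$
|E|\ge1-\beta^{1/M}\ge\alpha/M .
$$
*In particular, $\log(e/|E|)\le\ell$.*

*Proof.* In polar coordinates about $\xi_0$, $\Pr[G]$ is a weighted average of $\int_EMt^{M-1}dt$ over chords that end on $\partial\Xi$. Some chord therefore satisfies $1-\beta\le\int_EMt^{M-1}dt\le1-(1-|E|)^M$. The second inequality follows from the concavity of $\beta\mapsto\beta^{1/M}$. ∎

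## 3. Global errors versus risk-region errors

In this section $p=1$. Let $T_r$ be the Chebyshev polynomial of degree $r$. We use Remez's inequality [18]: a real polynomial of degree at most $r$ that is bounded by one on a subset of $[0,1]$ of measure at least $\lambda$ is bounded by $T_r(2/\lambda-1)$ on $[0,1]$.

**Theorem 3.1.** *Let $p=1$, $\dim V=r$, and $b=\beta^{1/M}$. For every closed $G\subset\Xi$ with $\Pr[G]\ge1-\beta$,*
$$
\epsilon_V^{\max}\le T_r\Big(1+\frac{2\kappa b}{1-b}\Big)\,\sup_G\epsilon_V . \tag{3.1}
$$
*For all $r,M,\beta,\kappa$, this constant is the supremum of $\epsilon_V^{\max}/\epsilon_V^G$. This remains true if $\Xi$ is a simplex, $A$ is diagonal, and $s$ is linear.*

*Proof.* Fix $\xi_0\in\Xi$, and take the chord and the set $E$ from Lemma 2.3. Define
$$
a(t)=1-t+\kappa t,\qquad z(t)=\frac{1-t}{a(t)} .
$$
For a unit vector $w$, let $h(t)=\langle A(t)y_V(t)-f,w\rangle$. Let $A_V$ be the compression of $A$ to $V$. By Cramer's rule $h=P/Q$, where $\deg P\le r$ and
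$$
Q(t)=\frac{\det A_V(t)}{\det A_V(0)}=\prod_{i=1}^r(1-t+\lambda_it).
$$
The $\lambda_i$ are the eigenvalues of $A_V(0)^{-1}A_V(1)$. Hence $|\lambda_i|\le\kappa$, and $|Q|\le a^r$ on $[0,1]$.

Both $t/a=(1-z)/\kappa$ and $1/a=z+t/a$ are affine in $z$. Therefore $P/a^r=\Pi(z)$ for a polynomial $\Pi$ of degree at most $r$. It satisfies $\Pi(1)=h(0)$ and $|\Pi(z(t))|\le|h(t)|$.

The map $z$ decreases from $1$ to $0$, and $|z'|=\kappa/a^2$ is decreasing. Since $|E|\ge1-b$, we get $|z(E)|\ge z(b)$. Remez's inequality yields
$$
|h(0)|\le T_r\big(2/z(b)-1\big)\sup_G\epsilon_V .
$$
As $2/z(b)-1=1+2\kappa b/(1-b)$, and $w$ and $\xi_0$ were arbitrary, (3.1) follows.

For sharpness, let $\Xi=\{\xi\ge0:\sum_j\xi_j\le1\}$ and $t=\sum_j\xi_j$. The $\beta$-quantile of $t$ is $b$. Choose distinct $\lambda_0,\dots,\lambda_r\in[1,\kappa]$ and set
$$
a_i=1-t+\lambda_it,\qquad A=\operatorname{diag}(a_0,\dots,a_r),\qquad w=\frac{(1,\dots,1)}{\sqrt{r+1}},\qquad V=w^\perp .
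$$
The residual has the form $h(t)w$. The condition $\langle y_V,w\rangle=0$ gives
$$
h=-\frac{\sum_iw_if_i\prod_{j\ne i}a_j}{\sum_iw_i^2\prod_{j\ne i}a_j}. \tag{3.2}
$$
The products $\prod_{j\ne i}a_j$ form a basis of the polynomials of degree at most $r$. We can thus choose a unit vector $f$ for which the numerator equals $\gamma\,a^r\,T_r(2z/z(b)-1)$ with some $\gamma\ne0$.

Now let all $\lambda_i\to\kappa$. Uniformly in $t$,
$$
\epsilon_V=|\gamma|\,(1+o(1))\,\big|T_r(2z/z(b)-1)\big| . \tag{3.3}
$$
By (3.2), also $h=-\langle w,f\rangle+o(1)$ uniformly. Since $h$ has a zero in $[0,1]$, it follows that $\epsilon_V\to0$ uniformly.

Take $s(u)=-\langle f,u\rangle$. Then $X_V\pm\epsilon_V$ converge uniformly to the strictly increasing function $-1/a(t)$. The $\epsilon$-risk region therefore lies in $\{t\ge b-o(1)\}$, and (3.3) gives $\epsilon_V^G\le|\gamma|(1+o(1))$. Evaluating (3.3) at $t=0$ completes the proof. ∎

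## 4. Global dimensions versus risk-region dimensions

Theorem 3.1 concerns one ROM. We now ask what dimension is needed to obtain its risk-region accuracy everywhere. Section 4.1 states the answer, and sections 4.2 and 4.3 prove the upper and lower bounds. Section 4.4 considers one problem over a range of tolerances.

**4.1. The dimension theorem.** Fix any interior point $\xi_*$ of $\Xi$. The implicit function theorem shows that $y$ is smooth near $\xi_*$. Define the Taylor space
$$
\mathcal T_k=\operatorname{span}\{\partial^\nu y(\xi_*):|\nu|\le k\},\qquad \dim\mathcal T_k\le\binom{M+k}{M}.
$$

**Theorem 4.1.** *There are $c,C>0$, depending only on $p$ and $\kappa$, with the following properties.*

(a) *Let Assumption 2.1 hold, let $\dim V=r\ge1$, and let $G\subset\Xi$ be closed with $\Pr[G]\ge1-\beta$. If $k\ge CD\ell$, then $W=V+\mathcal T_k$ satisfies $\epsilon_W^{\max}\le\sup_G\epsilon_V$.*

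(b) *Let $M\ge1$, $r\ge3$, and $\beta\ge3/4$. There are a finite-dimensional equation on $\Xi=[-1,1]^M$ satisfying Assumption 2.1, a linear $s$, and a space $V$ of dimension $r$ such that*
$$
\sup_\Xi\operatorname{dist}(y,W)>\epsilon_V^G\qquad\text{whenever}\qquad\dim W\le\frac12\binom{M+\lfloor cD\ell\rfloor}{M}.
$$
*For $p=1$, the operator can be taken symmetric.*

*Consequently, for $r\ge3$ and $\beta\ge3/4$,*
$$
\frac12\binom{M+\lfloor cD\ell\rfloor}{M}<N^*\le\binom{M+\lceil CD\ell\rceil}{M}. \tag{4.1}
$$
*The upper bound holds for all $r\ge1$ and $\beta\in(0,1)$.*

To deduce (4.1) from (a) and (b), use (2.1), $r+\binom{M+k}{M}\le\binom{M+k+r}{M}$, and $r\le D$, and enlarge $C$. The table in section 1 follows from (4.1).

**4.2. The upper bound.** Let $\Omega_\delta=\{t\in\mathbb C:\operatorname{dist}(t,[0,1])<\delta\}$. The inner product of the complexification $H_{\mathbb C}$ is linear in its first argument.

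**Lemma 4.2.** *There is $\delta=\delta(p,\kappa)\in(0,1)$ such that the following holds along every chord. For each closed subspace $V$, the function $y_V$ extends holomorphically to $\Omega_\delta$, and there*
$$
\|y_V(t)\|\le2,\qquad \|y(t)-y_V(t)\|\le2\|F(y_V(t),t)\| . \tag{4.2}
$$
*If $\dim V=r$ and $w\in H_{\mathbb C}$, then $h(t)=\langle F(y_V(t),t),w\rangle$ is either constant or takes each value at no more than $pD$ points of $\Omega_\delta$.*

*Proof.* The polynomial $F(u,t)$ has degree at most $\max\{p,2\}$. It is bounded by $1+\kappa$ on $B\times[0,1]$, which contains a ball of radius $1/2$. Interpolation on lines through the center of this ball, followed by polarization, bounds the multilinear coefficients of $F$ in terms of $p$ and $\kappa$. Hence the first two derivatives of its complexification are bounded by some $K=K(p,\kappa)\ge1$ for $\|u\|,|t|\le3$.

Let $\varrho=1/(4K)$ and $\delta=\varrho/(4K)$. Let $U$ be the closed $\varrho$-neighborhood of $B$ in $H_{\mathbb C}$. On $U\times\Omega_\delta$ we have $\operatorname{Re}\langle F_uv,v\rangle\ge\frac12\|v\|^2$. Thus $F(\cdot,t)$ is strongly monotone with constant $1/2$ on the convex set $U$.

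For $t\in\Omega_\delta$, let $t_0$ be the nearest point of $[0,1]$. Then $\|P_VF(y_V(t_0),t)\|\le K\delta=\varrho/4$. The existence argument of section 2.1 gives a Galerkin solution within distance $\varrho/2$ of $y_V(t_0)$. It is unique in $U$, and so it is holomorphic in $t$ by the implicit function theorem. Membership in $U$ and strong monotonicity give (4.2).

If $p=1$, Cramer's rule shows that $h$ is rational of degree at most $r$. Let $p\ge2$, let $h$ be nonconstant, and suppose that $h(t)=\lambda$. Then $(y_V(t),t)$ solves
$$
P_VF(u,t)=0,\qquad\langle F(u,t),w\rangle=\lambda .
$$
These are $r+1$ equations of degree at most $p$ in $r+1$ complex unknowns. The solution is isolated, because the first $r$ equations locally define the graph of $y_V$ and the zeros of $h-\lambda$ are isolated. Bézout's inequality [8, Example 12.3.1] allows at most $p^{r+1}$ isolated solutions, even if other components are present. ∎

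Inequalities of the next type are known [2, 7, 19]. We prove the version we need by the classical length-area method [10].

**Lemma 4.3.** *Let $h$ be holomorphic on $\Omega_\delta$. Suppose that it is constant or takes each value at no more than $d$ points. If $E\subset[0,1]$ has positive measure, then*
$$
\sup_{\Omega_{\delta/2}}|h|\le(e/|E|)^{Cd}\sup_E|h| ,
$$
*where $C$ depends only on $\delta$.*

*Proof.* We may assume that $h$ is nonconstant and $\sup_E|h|=1$. Let $z_0\in\Omega_{\delta/2}$ satisfy $L=\log|h(z_0)|>0$. The function
$$
u=\min\{\max\{\log|h|,0\},L\}
$$
is locally Lipschitz and vanishes on $E$. The area formula gives
$$
\|\nabla u\|_2^2=\int_{1<|h|<e^L}|h'/h|^2\le2\pi dL . \tag{4.3}
$$

Let $\bar u$ be the mean of $u$ on the disk of radius $\delta/2$ about $z_0$. By the maximum principle, each concentric circle in this disk contains a point where $u=L$. On almost every such circle, $L-u$ is thus bounded by the integral of $|\nabla u|$ around the circle. Integration over the radius and the Cauchy–Schwarz inequality give
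$$
L-\bar u\le2\sqrt\pi\,\|\nabla u\|_2 .
$$

Since $\Omega_\delta$ is convex, integration along segments from any $x\in E$ gives
$$
\bar u\le C\int_{\Omega_\delta}\frac{|\nabla u(z)|}{|z-x|}\,dA(z),
$$
as in [9, Lemma 7.16]. We also have
$$
\int_{\Omega_\delta}\frac{dA(z)}{|z-x||z-x'|}\le C\log\frac e{|x-x'|},\qquad
\frac1{|E|}\int_E\log\frac{e}{|x-x'|}\,dx'\le3\log\frac e{|E|}. \tag{4.4}
$$
Averaging over $x\in E$ and applying Cauchy–Schwarz yields $\bar u\le C\|\nabla u\|_2\sqrt{\log(e/|E|)}$. With (4.3), the two estimates give $L^2\le CdL\log(e/|E|)$. ∎

*Proof of Theorem 4.1(a).* Apply Lemmas 4.2 and 4.3 on the chords from Lemma 2.3. This gives
$$
\epsilon_V^{\max}\le e^{CD\ell}\sup_G\epsilon_V .
$$
Now fix $\xi\in\Xi$ and consider the chord from $\xi_*$ to $\xi$. Apply Lemma 4.3 with $E=[0,1]$, and use (4.2). The error $g=y-y_V$ then satisfies
$$
\sup_{\Omega_{\delta/2}}\|g\|\le2e^{CD}\epsilon_V^{\max}\le e^{CD\ell}\sup_G\epsilon_V . \tag{4.5}
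$$

Let $\phi$ map the unit disk conformally onto $\Omega_{\delta/2}$, with $\phi(0)=0$ and $\phi'(0)>0$. By symmetry, $\phi$ has real coefficients and $\vartheta=\phi^{-1}(1)\in(0,1)$. Truncate the Taylor series of $g\circ\phi$ at degree $k$ and evaluate it at $\vartheta$. Cauchy's estimate gives real numbers $b_0,\dots,b_k$ with
$$
\Big\|g(1)-\sum_{j=0}^kb_jg^{(j)}(0)\Big\|\le\frac{\vartheta^{k+1}}{1-\vartheta}\sup_{\Omega_{\delta/2}}\|g\| . \tag{4.6}
$$
All values and derivatives of $y_V$ on the chord lie in $V$, and $y^{(j)}(0)\in\mathcal T_k$ for $j\le k$. Hence the left side of (4.6) is at least $\operatorname{dist}(y(\xi),W)$. By (2.1) and (4.5),
$$
\epsilon_W(\xi)\le C\vartheta^ke^{CD\ell}\sup_G\epsilon_V .
$$
The factor is at most one when $k$ exceeds a sufficiently large multiple of $D\ell$. ∎

**4.3. The lower bound.** We place a high-dimensional component of the state behind a chain of $r$ scalar states. The chain suppresses this component in the risk region. The next lemma supplies the component, with constants independent of $M$.

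**Lemma 4.4.** *Let $x$ be uniform on $[-1,1]^M$, and let $\eta(x)=(1,x)/\sqrt{M+1}$. Let $k\ge1$ and $n=\binom{M+k}{M}$. Every subspace $W\subset(\mathbb R^{M+1})^{\otimes k}$ with $\dim W\le n/2$ satisfies*
$$
\big(\mathbb E\operatorname{dist}(\eta(x)^{\otimes k},W)^2\big)^{1/2}\ge\tfrac12(4e)^{-k}.
$$

*Proof.* In the standard orthonormal basis of symmetric tensors, $\eta(x)^{\otimes k}$ has coordinates $\sqrt{a_\nu}\,x^\nu$, $|\nu|\le k$. Here $a_\nu$ is the multinomial probability of the counts $(k-|\nu|,\nu)$ in $k$ trials with $M+1$ equally likely outcomes.

Let $\Gamma$ be the second-moment matrix of these coordinates, so that $\operatorname{tr}\Gamma\le1$. The monic Legendre polynomial of degree $j$ has mean square $\prod_{i=1}^j i^2/(4i^2-1)\ge4^{-j}$. Orthogonalizing the monomials therefore gives
$$
\det\Gamma\ge4^{-kn}\prod_\nu a_\nu .
$$

Let $\theta$ be uniform on the probability simplex in $\mathbb R^{M+1}$, and let $m_\nu(\theta)$ be the corresponding multinomial probabilities. Dirichlet's integral gives $\mathbb E\,m_\nu(\theta)=1/n$ and $\mathbb E\sum_i\theta_i^2=2/(M+2)$. By Jensen's inequality and $\log z\le z-1$,
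$$
\frac1n\sum_\nu\log\frac1{na_\nu}
\le\mathbb E\sum_\nu m_\nu\log\frac{m_\nu}{a_\nu}
=k\,\mathbb E\sum_i\theta_i\log\big((M+1)\theta_i\big)\le k .
$$
Thus $\det(n\Gamma)\ge(4e)^{-kn}$.

Let $m=\lfloor n/2\rfloor$, and let $\sigma\le1$ be the sum of the $n-m$ smallest eigenvalues of $\Gamma$. The arithmetic-geometric mean inequality gives
$$
\det(n\Gamma)\le\Big(\frac nm\Big)^m\Big(\frac{n\sigma}{n-m}\Big)^{n-m}\le2^n\sigma^{n/2}.
$$
Hence $\sqrt\sigma\ge\frac12(4e)^{-k}$. By the optimality of proper orthogonal decomposition, the mean squared distance to $W$ is at least $\sigma$. ∎

*Proof of Theorem 4.1(b).* Set
$$
\gamma=\min\Big\{\frac1{16},\frac{\kappa-1}{\kappa+1}\Big\},\qquad q=\frac{\gamma}{\max\{p,2\}},\qquad k=\Big\lfloor\frac{D\ell}{8\log(400/q)}\Big\rfloor .
$$
On $\Xi=[-1,1]^M$ define the affine functions
$$
t=\frac1M\sum_j\xi_j,\qquad\zeta=\frac17\,\eta(4\xi_1-3,\dots,4\xi_M-3).
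$$
They satisfy $|t|\le1$ and $\|\zeta\|\le1$. Let $H=H_0\oplus\dots\oplus H_{r+k}$, where $H_j=\mathbb R$ for $j\le r$ and $H_{r+i}=(\mathbb R^{M+1})^{\otimes i}$. Take
$$
V=H_0\oplus\dots\oplus H_{r-1},\qquad s(u)=-u_0 .
$$
We construct equations with the following properties.

1. $\epsilon_V=\omega(|t|)$, where $\omega(t)/t^D$ is positive and nondecreasing on $(0,1]$, and $\omega(t)\le\frac2{15}q^2t^2$.
2. For a constant $x_0$, we have $\frac{15}{16}q^2t^2\le x_0-X_V\le q^2t^2$.
3. For $t>0$, the last block of $y$ is $\varphi(\xi)\zeta^{\otimes k}$, with a scalar $\varphi(\xi)\ge(1-\gamma)q^k\omega(t)$.

*Construction for $p=1$.* Let $S(\xi)$ map $H_j$ to $H_{j+1}$ by $v\mapsto tv$ for $j<r$ and by $v\mapsto v\otimes\zeta$ for $r\le j<r+k$. Let it annihilate the last block. Take
$$
A=\frac{I-q(S+S^*)}{1-\gamma},\qquad f=1\in H_0 .
$$
Since $\|S\|\le1$, Assumption 2.1 holds. Moreover,
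$$
y=(1-\gamma)\sum_{j\ge0}q^j(S+S^*)^jf .
$$
Expand this series over nearest-neighbor walks on $\{0,\dots,r+k\}$ that start at $0$. The Galerkin solution retains the walks that stay below $r$. Its residual lies in $H_r$, and
$$
\omega(t)=\sum_{j\ge r}N_j(qt)^j,
$$
where $N_j\le2^{j-1}$ counts the walks that first reach $r$ at step $j$. We have $N_r=1$, $r\ge3$, and $4q/(1-2q)\le2/15$. This gives property 1.

Among the walks that stay below $r$, there is one closed walk of length two, and there are at most $4^{j-1}$ of length $2j$. Thus $X_V=-(1-2q)(1+g)$ with $q^2t^2\le g\le q^2t^2/(1-4q^2)$. This gives property 2.

For $t>0$, every walk ending at $r+k$ contributes a nonnegative multiple of $\zeta^{\otimes k}$. Retaining only the walks that ascend directly after first reaching $r$ gives property 3.

*Construction for $p\ge2$.* Let $F=(u-\Psi(u,\xi))/(1-\gamma)$, where
$$
\Psi_0=q^2t^2,\qquad \Psi_j=qu_{j-1}^p\quad(1\le j\le r),\qquad \Psi_j=qu_{j-1}\otimes\zeta\quad(j>r).
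$$
On $B$ we have $\|\Psi_u\|\le pq=\gamma$, so Assumption 2.1 holds. The system is triangular, and $y_V=P_Vy$. The block $y_r$ is a positive multiple of $t^{2p^r}$ and is at most $q^3t^2$. Finally,
$$
\epsilon_V=\frac{y_r}{1-\gamma},\qquad X_V=-q^2t^2,\qquad y_{r+k}=q^ky_r\,\zeta^{\otimes k}.
$$
Properties 1–3 follow.

*The $\epsilon$-risk region.* Properties 1 and 2 give
$$
X_V-\epsilon_V\ge x_0-\tfrac32q^2t^2,\qquad X_V+\epsilon_V\le x_0-\tfrac34q^2t^2 .
$$
The variable $t$ is symmetric and unimodal with variance $1/(3M)$. Gauss's inequality [16] therefore states that $\Pr[|t|\le a]\ge a\sqrt M$ for $0\le a\sqrt M\le2/3$. It follows that
$$
\mathrm{VaR}_\beta[X_V-\epsilon_V]\ge x_0-\tfrac32q^2\alpha^2/M .
$$
Hence $t^2\le2\alpha^2/M$ in the $\epsilon$-risk region. Since $\alpha\le1/4$, this implies $2|t|\le(\alpha/M)^{1/4}\le e^{-\ell/8}$. By property 1,
$$
\epsilon_V^G\le e^{-D\ell/8}\,\omega(\tfrac12)\le(q/400)^k\,\omega(\tfrac12). \tag{4.7}
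$$

*Global spaces.* Let $\dim W\le\frac12\binom{M+k}{M}$. If $k=0$, then $W=\{0\}$, and property 3 together with the first inequality in (4.7) gives the claim.

Let $k\ge1$. On $[\frac12,1]^M$ we have $t\ge1/2$, and $(4\xi_j-3)_j$ ranges over $[-1,1]^M$. Project $y$ and $W$ onto the last block. Property 3 and Lemma 4.4 give
$$
\sup_\Xi\operatorname{dist}(y,W)\ge\frac{15}{32}\Big(\frac q{28e}\Big)^k\omega(\tfrac12)>\Big(\frac q{200}\Big)^k\omega(\tfrac12)\ge2^k\epsilon_V^G . \qquad ∎
$$

*Remark* 4.5. The last estimate also holds for the root mean square over $[\frac12,1]^M$, a set of probability $4^{-M}$. If $k\ge M$, even the root-mean-square error of $W$ on $\Xi$ exceeds $\epsilon_V^G$. The lower bound then also covers global proper orthogonal decomposition, measured in its own norm.

**4.4. A fixed problem at varying tolerances.** The examples above exhibit a large saving at a particular tolerance. A classical propagation-of-smallness argument shows that such savings cannot persist at all tolerances. In the next result one may take $G=\mathbb G_\beta[X]$, which lies in every $\epsilon$-risk region.

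**Proposition 4.6.** *Let Assumption 2.1 hold, and let $G$ be closed with $\Pr[G]\ge1-\beta$. For a sufficiently large $C_0(p,\kappa)$ and $\Lambda=C_0\ell$,*
$$
n(\Xi,\tau)\le n(G,\tau^\Lambda),\qquad 0<\tau\le1/e .
$$
*With $\tau_j=\exp(-\Lambda^j)$, every $J\ge1$ satisfies*
$$
\Big(\prod_{j=1}^J\frac{n(\Xi,\tau_j)}{n(G,\tau_j)}\Big)^{1/J}\le(C\ell)^M .
$$

*Proof.* Let $\epsilon_V\le\tau^\Lambda$ on $G$, and take the chord of Lemma 2.3 from any $\xi_0$. The function $u=\log(\|(I-P_V)y\|/2)$ is subharmonic and nonpositive on $\Omega_\delta$. It is at most $\Lambda\log\tau$ on $E$.

Let $v$ be the Green potential in $\Omega_\delta$ of the uniform probability measure on $E$. It is continuous, harmonic off $E$, and zero on $\partial\Omega_\delta$. Also $v(0)\ge c$. The Green function is at most $\log(3/|z-x|)$, so $v\le C\ell$ as in (4.4). The maximum principle gives $u\le(\Lambda\log\tau)\,v/\max v$. By (2.1),
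$$
\epsilon_V(\xi_0)\le2\kappa^2\tau^{c\Lambda/\ell}\le\tau
$$
for large $C_0$. This proves the first claim.

The product now telescopes and is at most $n(\Xi,\tau_J)$. Applying (4.6) to $g=y$ shows that $n(\Xi,\tau)\le(C\log(1/\tau))^M$. Hence $n(\Xi,\tau_J)\le(C\Lambda^J)^M$. ∎

## 5. A diffusion-reaction example

The mechanism of section 4.3 also occurs in a boundary value problem, where an absorbing layer screens a heterogeneous one. Section 5.1 gives the model, and section 5.2 proves that it attains the order in (4.1) for fixed $M$.

**5.1. The model.** Let $\Xi=[-1,1]^M$ and
$$
H=\{v\in H^1(0,L+1):v(L+1)=0\},\qquad\|v\|^2=\int_0^{L+1}v'^2\,dx+\int_0^Lv^2\,dx .
$$
Let $\psi:(L,L+1)\to[-1,1]^M$ map Lebesgue measure to the uniform distribution, and set $a(x,\xi)=2+\xi\cdot\psi(x)/M$. The state solves
$$
\int_0^L\big(y'v'+(2+\xi_1)yv\big)\,dx+\int_L^{L+1}a\,y'v'\,dx=v(0)\qquad\forall v\in H. \tag{5.1}
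$$
The QoI is $s(y)=-y(0)$, so a low concentration at the inlet is risky. Since $v(0)^2=v(L)^2-2\int_0^Lvv'\,dx\le\|v\|^2$, the problem fits section 2 with $p=1$ and $\kappa=3$.

**5.2. The saving.**

**Theorem 5.1.** *Let $\beta\ge0.95$, $r\ge16$, and $L=\frac23r\log\frac1{5\alpha}$. For (5.1) there is a space $V$ of dimension at most $r$ with*
$$
n(\Xi,\epsilon_V^G)\ge c_M\Big(r\log\frac1{1-\beta}\Big)^M ,
$$
*where $c_M>0$ depends only on $M$.*

*Proof.* Put $d=1-\xi_1$, $\mu=\sqrt{3-d}$, and $R=\int_L^{L+1}a^{-1}dx\in[\frac13,1]$. Solving (5.1) gives $y'=-J/a$ on $(L,L+1)$, with $J=(\cosh\mu L+R\mu\sinh\mu L)^{-1}$. It also gives $\mu y(0)=1+(R\mu-1)e^{-\mu L}J$. Hence
$$
\tfrac12e^{-\mu L}\le J\le2e^{-\mu L},\qquad|y(0)-1/\mu|\le2e^{-2L}. \tag{5.2}
$$

Let $\bar y(d)$ solve (5.1) with $a$ replaced by $2$. Coercivity gives $\|y-\bar y\|\le J$. In the energy norm at $d=0$, the $j$th term of the Neumann series of $\bar y(d)$ has norm at most $(d/3)^j$. Let $V$ be spanned by the first $r$ coefficients of this series. By (2.1),
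$$
\epsilon_V\le27(d/3)^r+18e^{-\mu L}. \tag{5.3}
$$

For $r\ge16$ and $\alpha\le1/20$, (5.2) and (5.3) show that $X_V\pm\epsilon_V$ differ from $-1/\mu$ by at most
$$
18(2/3)^{r-1}d+38e^{-L}\le(d+\alpha)/22 .
$$
Moreover, $d/11\le1/\mu-3^{-1/2}\le d/4$, and $d$ is uniform on $[0,2]$. Therefore
$$
\mathrm{VaR}_\beta[X_V-\epsilon_V]\ge-3^{-1/2}-\frac{14\alpha}{22},\qquad X_V+\epsilon_V\le-3^{-1/2}-\frac{d-\alpha}{22}.
$$
In the $\epsilon$-risk region we thus have $d\le15\alpha$ and $\mu\ge3/2$. By (5.3), $\epsilon_V^G\le45e^{-3L/2}$.

Suppose that $\epsilon_W^{\max}\le\epsilon_V^G$. Let $W'\subset L^2(L,L+1)$ consist of the restricted derivatives of elements of $W$. For $\xi_1\le0$ we have $\mu\le\sqrt2$, so (5.2) gives
$$
\operatorname{dist}\big(1/a(\cdot,\xi),W'\big)\le90e^{-L/12}.
$$
For such $\xi$, the function $z\mapsto(I-P_{W'})(2+z\,\xi\cdot\psi/M)^{-1}$ is holomorphic and bounded by $2$ for $|z|<3/2$. It obeys the preceding bound on $[0,1]$. The two-constants theorem [17] bounds it by $Ce^{-cL}$ on the unit disk, with absolute constants. Cauchy's estimate gives
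$$
\operatorname{dist}\big((\xi\cdot\psi)^j,W'\big)\le C(2M)^je^{-cL},\qquad j\ge0 .
$$
By the symmetry $\xi\mapsto-\xi$, this holds for all $\xi\in\Xi$.

Polarization gives the same bound for each monomial $\psi^\nu$ of degree $j$, with an extra factor $j^j/j!\le e^j$. The coefficients of an orthonormal tensor Legendre polynomial of degree $j$ have absolute sum at most $5^j$. Hence $\binom{M+k}{M}$ orthonormal functions lie within $C(10eM)^ke^{-cL}$ of $W'$.

For large $L$, this distance is at most $1/2$ when $k=\lfloor c'_ML\rfloor$ with a suitable $c'_M>0$. Summing the squared norms of the projections onto $W'$ gives $\dim W\ge\frac34\binom{M+k}{M}\ge c_ML^M$. For bounded $L$ the same estimate holds after decreasing $c_M$. Finally, $L\ge\frac14r\log(1/\alpha)$. ∎

## 6. Conclusions

We have quantified the advantage of requiring ROM accuracy only in the risk region, under Assumption 2.1 and for uniformly distributed parameters. For linear equations the extremal error ratio is an explicit Chebyshev value. For fixed $M$, $r\ge3$, and $\beta\ge3/4$, the largest global dimension that $r$ basis vectors can replace has order $(D\log\frac1{1-\beta})^M$, with $D=r$ in the linear case and $D=p^r$ in the polynomial case. Adding parametric derivatives at a single point always suffices to achieve this order. The savings anticipated in [12] can therefore grow with the number of parameters, although for a fixed problem they are bounded on average in the sense of Proposition 4.6.

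The results concern the residual bound that certifies a CVaR estimate. The actual CVaR error can be smaller, and goal-oriented bounds may behave differently. The upper bounds use only the volume of the risk region, so they extend to a bounded density $\rho$ on replacing $1-\beta$ by $(1-\beta)/(|\Xi|\sup\rho)$. Hyper-reduction and nonpolynomial terms, including the Arrhenius term in [12], are not covered. Extending Theorem 4.1 to them would require a substitute for the Bézout count in Lemma 4.2.
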